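# EFFICIENT ESTIMATION OF FUNCTIONALS OF A POSITIVE PERIODIC DENSITY BY THE CHOICE OF KERNEL ALONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a $p$-variate density on a torus, bounded away from zero and Hölder of order $s$. The kernel estimator $\hat I=\int J(\hat f)\,dF_n$ of $\int J(f)f$ is studied, with no bias correction and no splitting of the sample. In each dimension we construct one complex-valued kernel for which the real part of $\hat I$ is asymptotically efficient for every $s>p/4$ and every smooth $J$. The function $J$ may also depend on marginal densities, and one bandwidth serves for all $s$ and all analytic $J$. We then determine the nonlinear functionals $\int J(f)f$ for which a real kernel can do the same. For a fixed, even, compactly supported and exponentially integrable kernel, and bandwidths with $h\to0$ and $nh^p/\log n\to\infty$, they are exactly $\int f^2$ in every dimension, the entropy for $p\le7$, and $\int f^\alpha$ with $\alpha\in\{1/2,2/3,3/4,\dots\}\cup(1,2)$ for $p\le3$. Except for $\int f^2$, the values of the kernel must be distributed as a multiple of the reciprocal of the largest Poisson–Dirichlet frequency.

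*Key words and phrases:* Kernel density estimation, entropy, relative entropy, efficiency, complex kernel, Poisson–Dirichlet distribution.

## 1. Introduction

The subject of this paper is the simplest estimator of a functional $I(f)=\int J(f)f$ of a $p$-variate density, namely the average $\hat I$ of $J(\hat f)$ over the sample, where $\hat f$ is a kernel estimate. It needs no numerical integration. Joe (1989) studied it as a step towards estimating measures of dependence such as $\int f\log(f/\prod_i f_i)$. He found that for $\int f^2$ and for the entropy a non-unimodal kernel removes the leading bias term, and he obtained the rate $n^{-1/2}$ for the entropy with four derivatives and $p\le4$. He also concluded that the next bias term of the entropy estimator cannot be removed at the same time, and that for general $J$ no kernel helps. We ask how much the choice of kernel can achieve.

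The benchmark is known. If $f$ has smoothness $s<p/4$, no estimator of such a nonlinear functional has the rate $n^{-1/2}$ (Bickel and Ritov (1988), Birgé and Massart (1995)). For $s>p/4$ this rate is attained by expanding about a pilot estimate and estimating the higher order terms from a separate part of the sample; see also Laurent (1996), Kerkyacharian and Picard (1996), Krishnamurthy et al. (2014) and Mukherjee et al. (2015). Results for simpler estimators require more. Hall and Morton (1993) treat uncorrected entropy estimators in low dimensions. The first order corrections of Kandasamy et al. (2015), which cover functionals with marginals, assume $s>p/2$, as do the weighted nearest neighbour estimators of Berrett et al. (2019). To our knowledge, the uncorrected estimator has been shown in the literature to reach the threshold only for the quadratic functional (Giné and Nickl (2008)).

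We prove two theorems. Both concern densities on a torus that are bounded away from zero, and the kernels and bandwidths of Assumptions C and D below.

Theorem 3.1 shows that no correction is needed if the kernel may take complex values. One explicit product kernel makes the real part of $\hat I$ efficient for all $s>p/4$ and every smooth function $J$ of the density and its marginals. For analytic $J$ the bandwidth can be chosen without reference to $J$ or $s$. This covers Joe's relative entropies for dependence and conditional dependence in every dimension.

Theorem 4.1 lists the nonlinear functionals of $f$ alone for which one real kernel, possibly signed, gives the rate $n^{-1/2}$ for all $s>p/4$ on tori of every size. The list is in Table 1. In dimensions 4 to 7 it consists of precisely the two functionals that Joe singled out. Below order one it is discrete: a real kernel exists for $\int f^{1/2}$ and for $\int f^{2/3}$, and for no power in between.

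**Table 1.** Functionals for which a real kernel reaches the threshold $p/4$.

| Dimension | Functionals |
|---|---|
| $p\le3$ | $\int f\log f$, and $\int f^\alpha$ for $\alpha\in\{1/2,2/3,3/4,\dots\}\cup(1,2]$ |
| $4\le p\le7$ | $\int f\log f$ and $\int f^2$ |
| $p\ge8$ | $\int f^2$ |

The bias caused by the noise in $\hat f$ is governed by the integrals $K_j=\int k^j$, $j\ge2$. A complex kernel can make all of them zero. A real kernel has $K_2>0$, and the noise must be balanced by the contribution $k(0)$ of each observation to its own density estimate. This balance determines every $K_j$, and the question becomes a moment problem.

Some of the ideas have earlier sources. Stefanski (1989) used imaginary noise to remove bias in estimating a function of a normal mean. The doubling of smoothness in Lemma 2.3 is the device of Giné and Nickl (2008), and the digit construction in Section 3 goes back to Prouhet (1851). The distributions in Section 4 are those of Kingman (1975) and Pitman and Yor (1997); Handa (2009) relates them to generalized Dickman functions. Parameter sets made of a discrete sequence and an interval are familiar from other positivity problems for powers (Gindikin (1975)).

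Assumptions and general lemmas on bias and variance are given in Section 2. The complex kernel is studied in Section 3. Real kernels are constructed in Section 4, and Section 5 shows that there are no further cases.

## 2. Bias and variance for the kernel method

Let $X_1,\dots,X_n$ be a random sample from a density $f$ on $\mathbb T=(\mathbb R/T\mathbb Z)^p$. Fix a family $\mathcal A$ of nonempty subsets of $\{1,\dots,p\}$. Let $f_A$ be the marginal density of the coordinates in $A$, and put $\mathbf f(x)=(f_A(x_A))_{A\in\mathcal A}$. The functional to be estimated is

$$I=\int J(\mathbf f(x))f(x)\,dx. \tag{2.1}$$

In the *scalar case*, $\mathcal A$ contains only $\{1,\dots,p\}$ and $\mathbf f=f$.

Given kernels $k_A$ on $\mathbb R^A$, write $k_h(y)=(h^{-|A|}k_A(y_A/h))_{A\in\mathcal A}$, with $y$ represented in $[-T/2,T/2)^p$. The estimator is

$$\hat I=\operatorname{Re}\ \frac1n\sum_{i=1}^nJ(\hat{\mathbf f}(X_i)),\qquad \hat{\mathbf f}(x)=\frac1n\sum_{j=1}^nk_h(x-X_j), \tag{2.2}$$

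and it is set to zero if a summand is undefined. The following assumptions hold throughout.

**A.** $f$ belongs to the class $\mathcal F(s,L)$ of densities with $1/L\le f\le L$ and Hölder norm $\|f\|_{C^s}\le L$. The period $T$ may vary within the class, so every uniform density belongs to it for large $L$.

**B.** $J$ is real and infinitely differentiable on $(0,\infty)^{\mathcal A}$. For complex kernels, $J$ is extended smoothly to a complex neighbourhood so that its Taylor series at each real point $t$ is $\sum_\beta\partial^\beta J(t)(z-t)^\beta/\beta!$. Such an extension exists by Borel's theorem. If $J$ is analytic, its analytic continuation is used.

**C.** Each $k_A$ is an even, compactly supported Borel function that does not depend on $n$. It satisfies $\int k_A=1$ and $\int(e^{c|k_A|}-1)<\infty$ for some $c>0$. The value $k_A(0)$ is unrestricted; the value zero gives the leave-one-out estimator.

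**D.** The bandwidth $h=h_n$ is nonrandom, $h\to0$, and $N=nh^p$ satisfies $N/\log n\to\infty$.

Order symbols are uniform over $\mathcal F(s,L)$. Their constants, and the constants $c$ and $C$, may depend on $p,s,L,J$ and the kernels.

Differentiation of (2.1) shows that the efficient influence function is $\psi-E\psi(X_1)$, where

$$\psi(x)=J(\mathbf f(x))+\sum_{A\in\mathcal A}\int(\partial_AJ(\mathbf f)f)(x_A,y_{A^c})\,dy_{A^c}.$$

We call $\hat I$ *root-$n$ consistent at smoothness $s$* if $\hat I-I=O_P(n^{-1/2})$ uniformly on $\mathcal F(s,L)$ for every $L$. We call it *efficient at smoothness $s$* if, with the same uniformity,

$$\hat I-I=\frac1n\sum_i\{\psi(X_i)-E\psi(X_1)\}+o_P(n^{-1/2}).$$

Each property at smoothness $s$ implies the same property at any higher smoothness.

Given $L$, choose a compact box $\mathcal K\subset(0,\infty)^{\mathcal A}$ that contains a fixed neighbourhood of all values of $\mathbf f$. In the scalar case take $\mathcal K=[1/(2L),2L]$. Let $\bar J$ be a smooth, compactly supported function equal to $J$ near $\mathcal K$, and let $\bar I$ be (2.2) with $\bar J$ in place of $J$.

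For a function $0\le g\le2L$, let $\eta_2,\dots,\eta_n$ be independent with law

$$\delta_0+\int(\delta_{k_h(y)}-\delta_0)g(y)\,dy. \tag{2.3}$$

This is a probability law for small $h$. Put

$$Y=\frac1n\Big\{k_h(0)+\sum_{j=2}^n\eta_j\Big\},\qquad \Psi(g)=E\bar J(Y).$$

When $g=g_x=f(x+\cdot)$, the law of $Y$ is that of $\hat{\mathbf f}(X_1)$ given $X_1=x$. Hence

$$E\bar I=\operatorname{Re}\int f(x)\Psi(g_x)\,dx. \tag{2.4}$$

Assumption C gives $E|\eta_2|^j\le j!\,C^jh^{-p(j-1)}$. Bernstein's inequality therefore yields, for all $d\ge1$ and each fixed $\epsilon>0$,

$$\Big\|Y-\int k_hg\Big\|_{L_d}\le C\Big(\sqrt{\frac dN}+\frac dN\Big),\qquad P\Big(\Big|Y-\int k_hg\Big|>\epsilon\Big)\le Ce^{-c_\epsilon N}. \tag{2.5}$$

These bounds remain true if a fixed number of summands is deleted from $Y$.

**LEMMA 2.1.** *We have $P(\hat I\ne\bar I)\to0$ and $n\operatorname{Var}\{\bar I-n^{-1}\sum_i\psi(X_i)\}\to0$. Consequently, $\hat I$ is root-$n$ consistent if and only if $E\bar I-I=O(n^{-1/2})$ for every $L$, and it is efficient if $E\bar I-I=o(n^{-1/2})$ for every $L$.*

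PROOF. Let $D_n=\max_i|\hat{\mathbf f}(X_i)-\mathbf f(X_i)|$. Note that $\int k_hg_x\to\mathbf f(x)$ uniformly. Apply (2.5) with $d=\log n$, for which the maximum over $i$ costs a factor $n^{1/d}=e$. This gives $\|D_n\|_{L_4}\to0$ and proves the first assertion.

Put $\xi_j=k_h(X_j-X_1)$. Deleting every contribution of $X_1$ from $n\bar I-\sum_i\psi(X_i)$ changes it by the real part of

$$\bar J(\hat{\mathbf f}(X_1))+\sum_{j\ge2}\{\bar J(\hat{\mathbf f}(X_j))-\bar J(\hat{\mathbf f}(X_j)-\xi_j/n)\}-\psi(X_1).$$

The differential of $\bar J$ is Lipschitz, and it is complex linear at points of $\mathcal K$. The last expression therefore equals

$$J(\mathbf f(X_1))+\frac1n\sum_{j\ge2}\nabla J(\mathbf f(X_j))\cdot\xi_j-\psi(X_1)+O\Big(D_n+\frac{D_n}n\sum_{j\ge2}|\xi_j|+\frac1{n^2}\sum_{j\ge2}|\xi_j|^2\Big).$$

The remainder tends to zero in $L_2$, because $n^{-1}\sum|\xi_j|$ is bounded in $L_4$ and $n^{-2}\sum|\xi_j|^2$ is $O(1/N)$ in $L_2$. Given $X_1=x$, the average involving $\nabla J$ has variance $O(1/N)$, and its mean tends uniformly to $\psi(x)-J(\mathbf f(x))$. Thus the whole change tends to zero in $L_2$. By the inequality of Efron and Stein (1981), the variance of $n\bar I-\sum_i\psi(X_i)$ is at most $n$ times the mean square of this change.

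In particular $\operatorname{Var}\bar I=O(1/n)$, and the consequences follow from Chebyshev's inequality. □

The next lemma shows that $\Psi$ is smooth, uniformly in $n$ and $h$. Write $\|v\|$ for the supremum of $|v|$ on $\{k_h\ne0\}$.

**LEMMA 2.2.** *For each fixed $j$,*

$$D^j\Psi(g)[v_1,\dots,v_j]=\int w_j(g;y_1,\dots,y_j)\prod_iv_i(y_i)\,dy_i,\qquad |w_j|\le C\prod_i|k_h(y_i)|. \tag{2.6}$$

*In the scalar case with a real kernel,*

$$D^j\Psi(g)[v_1,\dots,v_j]=\bar J^{(j)}\Big(\int k_hg\Big)\prod_i\int k_hv_i+O\Big(N^{-1/2}\prod_i\|v_i\|\Big). \tag{2.7}$$

PROOF. The law (2.3) is affine in $g$, so $\Psi$ is a polynomial in $g$. Differentiating the product law gives

$$w_j=(n-1)\cdots(n-j)\,E\big[\Delta_{k_h(y_1)/n}\cdots\Delta_{k_h(y_j)/n}\bar J(Y')\big],$$

where $\Delta_u\bar J(z)=\bar J(z+u)-\bar J(z)$ and $Y'$ is $Y$ with $j$ summands deleted. The derivatives of $\bar J$ are bounded, which proves (2.6).

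In the real scalar case, the iterated difference equals $\prod_i\{k_h(y_i)/n\}$ times an average of $\bar J^{(j)}$ over points within $\sum_i|k_h(y_i)|/n$ of $Y'$. Now use (2.5) and $n^{-1}\int k_h^2=O(1/N)$ to obtain (2.7). □

Fix an integer $\ell\ge0$, and choose $R$ so that each $k_A$ is supported in $[-R,R]^A$. Let $\Pi_i$ act in the variable $y_i$ as follows. On $[-Rh,Rh]$ it replaces a function by its $L_2$ projection on the polynomials of degree at most $\ell$, and elsewhere it leaves the function unchanged. The $\Pi_i$ commute and are bounded in the supremum norm, uniformly in $h$. By Taylor's theorem, $\Pi=\Pi_1\cdots\Pi_p$ satisfies

$$\|g-\Pi g\|_\infty\le Ch^\sigma\|g\|_{C^\sigma},\qquad 0<\sigma\le\ell+1. \tag{2.8}$$

Put $q_x=\Pi g_x$. For small $h$ its values lie in $[1/(2L),2L]$.

**LEMMA 2.3.** *Let $0<\sigma<2s\le\ell+1$, and suppose that, uniformly in $x$,*

$$\Psi(q_x)=\bar J\Big(\int k_hq_x\Big)+O(n^{-1}). \tag{2.9}$$

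*Suppose also that one of the following holds:*

(i) *all moments of orders $1,\dots,\ell$ of each $k_A$ vanish;*

(ii) *the case is scalar, the kernel is real, $J=\log$ and $s\le2$.*

*Then $E\bar I-I=O(h^\sigma+n^{-1})$.*

PROOF. By lowering $s$ and raising $\sigma$ slightly, we may assume that neither is an integer. For $G,g\in C^s$, the function $H(z)=\int G(x)g(x+z)\,dx$ satisfies

$$\|H\|_{C^\sigma}\le C\|G\|_{C^s}\|g\|_{C^s}. \tag{2.10}$$

Indeed, $C^s$ is embedded in the $L_2$ Sobolev space of order $\sigma/2$. The Cauchy–Schwarz inequality then bounds $\sum_\xi(1+|\xi|)^\sigma|\hat H(\xi)|$ by the right side of (2.10).

By (2.6) and (2.8),

$$\Psi(g_x)=\Psi(q_x)+\int w_1(q_x;y)(g_x-q_x)(y)\,dy+O(h^{2s}).$$

The map $x\mapsto q_x$ is of class $C^s$ into the bounded functions. By (2.6) and the chain rule, $G_y(x)=f(x)w_1(q_x;y)$ has $C^s$ norm at most $C|k_h(y)|$. Put $H_y(z)=\int G_y(x)f(x+z)\,dx$. Then (2.8) and (2.10) give

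$$\int G_y(x)(g_x-q_x)(y)\,dx=(H_y-\Pi H_y)(y)=O(h^\sigma|k_h(y)|).$$

Integration over $y$ shows that $\int f(x)\{\Psi(g_x)-\Psi(q_x)\}\,dx=O(h^\sigma)$.

The functional $g\mapsto\bar J(\int k_hg)$ also satisfies (2.6), so the same conclusion holds for it. Writing $\mathbf f_h(x)=\int k_hg_x$, we obtain from (2.4) and (2.9)

$$E\bar I=\operatorname{Re}\int f\bar J(\mathbf f_h)+O(h^\sigma+n^{-1}).$$

Under either (i) or (ii) we have $\mathbf f_h-\mathbf f=O(h^s)$, and so

$$\int f\bar J(\mathbf f_h)-I=\int f\,\nabla J(\mathbf f)\cdot(\mathbf f_h-\mathbf f)+O(h^{2s}).$$

Under (ii) the linear term is $\int(f_h-f)=0$. Under (i) its component $A$ is $\int k_A(u)\{H(hu)-H(0)\}\,du$, where $H$ is formed from $G=f\,\partial_AJ(\mathbf f)$ and $g=f_A$. This is $O(h^\sigma)$ by (2.10). □

## 3. Estimation of general functionals with a complex kernel

Divide the binary digits of $u\in[0,1)$ into consecutive blocks of length $\ell+1$. Let $\upsilon(u)$ be the number whose $i$-th binary digit is the parity of the $i$-th block. For real $u$, define $\upsilon(u)$ by applying this map to the fractional part of $|u|$.

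If $U$ is uniform on $[0,1)$, then $\upsilon(U)$ is uniform and independent of any $\ell$ digits of $U$, because every block retains a free digit. A power $U^j$ with $j\le\ell$ is an absolutely convergent sum of products of at most $\ell$ digits. Hence

$$\int_i^{i+1}H(\upsilon(u))q(u)\,du=\int_0^1H(v)\,dv\int_i^{i+1}q(u)\,du \tag{3.1}$$

for every integer $i$, every integrable $H$ and every polynomial $q$ of degree at most $\ell$.

Such a polynomial is determined by its integrals over $[i,i+1]$, $0\le i\le\ell$: if they all vanish, it has $\ell+1$ zeros. So $q(0)$ is a linear combination of these integrals. After symmetrizing, we obtain a real, even, compactly supported function $\kappa$ that is constant between consecutive integers and satisfies $\int\kappa q=q(0)$ for all such $q$.

For $0\le v\le1$ let $W(v)=2e^{i\theta}$, where $\theta\in[-\pi,\pi]$ solves $\theta+\sin\theta=\pi(2v-1)$. Since $dv=(1+\cos\theta)\,d\theta/(2\pi)$, we have $\int W=1$ and $\int W^j=0$ for every $j\ge2$. Define

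$$k_0(u)=\kappa(u)W(\upsilon(u))\quad(u\ne0),\qquad k_0(0)=0,\qquad k_A(u)=\prod_{i\in A}k_0(u_i). \tag{3.2}$$

These kernels are bounded and satisfy Assumption C. The components of $\hat{\mathbf f}$ are the marginals of a single kernel estimate. By (3.1), for $q$ of degree at most $\ell$,

$$\int k_0q=q(0),\qquad\int k_0^jq=0\quad(j\ge2). \tag{3.3}$$

**THEOREM 3.1.** *Suppose that Assumptions A, B and D hold, and use the kernels (3.2) with $\ell+1>p/2$. Let $p/4<s\le(\ell+1)/2$, and let $h=O(n^{-\gamma})$ for some $\gamma>1/(4s)$. If $J$ is not analytic, suppose also that $N\ge n^\epsilon$ for some $\epsilon>0$. Then $\hat I$ is efficient at smoothness $s$.*

*In particular, $h=n^{-\gamma}$ with $1/(4s)<\gamma<1/p$ serves for every smooth $J$, and the bandwidth*

$$h=(n^{-1}\log^2n)^{1/p} \tag{3.4}$$

*gives efficiency for every analytic $J$ at every smoothness $s>p/4$.*

PROOF. Choose $\sigma<2s$ with $\gamma\sigma>1/2$. Condition (i) of Lemma 2.3 follows from (3.3). By Lemmas 2.1 and 2.3, it suffices to prove (2.9).

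Take $g=q_x$ in (2.3) and put $t=\int k_hq_x$. In each variable separately, $q_x$ is a polynomial of degree at most $\ell$ on $[-Rh,Rh]$. By (3.3), $t_A=\int q_x(0_A,y_{A^c})\,dy_{A^c}$. Thus $t$ is real, and it lies in $\mathcal K$ for small $h$.

For a nonzero multi-index $\beta=(\beta_A)$, put $m_i=\sum_{A\ni i}\beta_A$. Then

$$E\eta_2^\beta=\int\prod_{i=1}^p\{h^{-1}k_0(y_i/h)\}^{m_i}q_x(y)\,dy.$$

By (3.3) this is zero if some $m_i\ge2$, and otherwise it is $O(1)$. Therefore $Q(z)=Ee^{z\cdot\eta_2}$ is a polynomial of degree at most $p$ with bounded coefficients, and its terms of degree at most one are $1+z\cdot t$. It follows that

$$Ee^{z\cdot(Y-t)}=e^{-z\cdot t}Q(z/n)^{n-1}$$

is bounded on the polydisc of radius $\sqrt n$. A direct calculation of the mean, and Cauchy's inequalities for the other moments, give

$$E(Y-t)=-t/n,\qquad|E(Y-t)^\beta|\le C\beta!\,n^{-|\beta|/2}. \tag{3.5}$$

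Let $P$ be the Taylor polynomial of $\bar J$ at $t$ of degree $d-1$. By Assumption B it is a polynomial in $z-t$ with no conjugate variables, so its expectation can be computed from (3.5).

If $N\ge n^\epsilon$, fix $d\ge2/\epsilon$. Then $EP(Y)=J(t)+O(n^{-1})$ by (3.5). Also $E|\bar J(Y)-P(Y)|\le CN^{-d/2}=O(n^{-1})$ by (2.5).

If $J$ is analytic, take $d=\lceil\log n\rceil$. The absolute values of the Taylor coefficients of total degree $j\ge1$ sum to at most $C^j$. Hence

$$|EP(Y)-J(t)|\le Cn^{-1}+\sum_{2\le j<d}C^jj!\,n^{-j/2}=O(n^{-1}).$$

Moreover $|\bar J(z)-P(z)|\le(C|z-t|)^d$ for all $z$. Within a fixed small distance of $t$ this is the bound on the tail of the power series, and beyond that distance it holds for $\bar J$ and $P$ separately. By (2.5) and Assumption D,

$$E|\bar J(Y)-P(Y)|\le\{C(\sqrt{d/N}+d/N)\}^d=O(n^{-1}).$$

This proves (2.9) in both cases. □

The functions $\log(f/\prod_if_i)$ and $\log\{f_{123}f_3/(f_{13}f_{23})\}$ are analytic in $\mathbf f$. So are the functions $J$ that give the power, Hellinger and chi-square measures of dependence. All these functionals are therefore estimated efficiently from the same density estimate with bandwidth (3.4), using $O(n^2)$ evaluations of the kernel.

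## 4. Estimation of entropy and integrals of powers with real kernels

In this section and the next, the case is scalar and the kernel $k$ is real. Write $a=k(0)$, $K_j=\int k^j$ and

$$J_r(t)=(1-t^{-r})/r\quad(r\ne0),\qquad J_0(t)=\log t.$$

With $\alpha=1-r$, the corresponding functional is an affine function of $\int f^\alpha$, or is $\int f\log f$ when $r=0$. Adding a constant to $J$, or multiplying it by a nonzero constant, does not affect the properties in question. We identify functions related in this way.

**THEOREM 4.1.** *Suppose that Assumptions A–D hold and that $tJ(t)$ is not affine. The following statements are equivalent.*

(i) *There is a real kernel such that, for each $s>p/4$, some bandwidth makes $\hat I$ root-$n$ consistent at smoothness $s$.*

(ii) *There is a real kernel such that, with the bandwidth (3.4), $\hat I$ is efficient at every smoothness $s>p/4$.*

(iii) *$J=J_{1-\alpha}$, and one of the following holds:*

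- (a) *$\alpha=2$;*
- (b) *$\alpha=1$ and $p\le7$;*
- (c) *$\alpha\in\{1/2,2/3,3/4,\dots\}\cup(1,2)$ and $p\le3$.*

*In cases* (b) *and* (c)*, every kernel with property* (i) *satisfies (4.5) below, and in particular is nonnegative almost everywhere.*

*If $J$ is not $J_{1-\alpha}$ for some $\alpha\in\{1/2,2/3,\dots\}\cup[1,2]$, then in each dimension there is an $s>p/4$ at which no real kernel and bandwidth give root-$n$ consistency.*

Clearly (ii) implies (i). We prove here that (iii) implies (ii), and prove the remaining assertions in Section 5.

For real $r$ other than a negative integer, define the entire function

$$M(z)=1+r\sum_{i\ge1}\frac{(-z)^i}{(r+i)\,i!}.$$

With the incomplete gamma function $\Gamma(r,z)=\int_z^\infty x^{r-1}e^{-x}\,dx$, the standard identities are

$$zM'+rM=re^{-z},\qquad z^rM(z)=\Gamma(1+r)-r\Gamma(r,z). \tag{4.1}$$

Let $\Phi$ be the solution, analytic near zero, of

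$$zM(z)\Phi'(z)=e^{-z}\Phi(z),\qquad\Phi'(0)=1. \tag{4.2}$$

For $r\ne0$, (4.1) gives $\Phi=zM^{1/r}$. Write

$$\Phi(z)=z\exp\int_0^z\Big\{\frac{e^{-w}}{M(w)}-1\Big\}\frac{dw}w=\sum_{j\ge1}(-1)^{j-1}\mu_j(r)\frac{z^j}{j!}. \tag{4.3}$$

The $\mu_j(r)$ are rational functions of $r$, with poles only at negative integers.

We shall use Landau's theorem: a finite endpoint of the interval of convergence of the Laplace transform of a positive measure is a singular point of the transform (Widder (1941), Chapter II).

Now let $r\in(-1,0]\cup\{1/2,1/3,\dots\}$. Define a random collection of positive numbers as follows.

- For $r=1/m$, take $m$ independent gamma variables of shape $r$.
- For $r=0$, take the points of a Poisson process with intensity $x^{-1}e^{-x}$.
- For $-1<r<0$, take the points of a Poisson process with random intensity $G|r|x^{r-1}e^{-x}/\Gamma(1+r)$, where $G$ is gamma of shape $1/|r|$.

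In each case the sum of the numbers is standard exponential and is independent of the numbers divided by their sum. This is classical in the first two cases (Kingman (1975)), and is Proposition 21 of Pitman and Yor (1997) in the third. The ranked proportions have the Poisson–Dirichlet law with parameters $(-r,1)=(\alpha-1,1)$.

Let $Z\ge1$ be the reciprocal of the largest proportion. By the independence just stated, the probability that no number exceeds $z$ is $E(1-e^{-zZ})$. Computed directly, this probability is $\{1-r\Gamma(r,z)/\Gamma(1+r)\}^{1/r}$, or $\exp\{-\Gamma(0,z)\}$ when $r=0$. Put $c_r=\Gamma(1+r)^{1/r}$, and let $c_0$ be its limit at zero. Then (4.1) and (4.2) show that, for $z>0$,

$$\Phi(z)=c_rE(1-e^{-zZ}),\qquad\Phi(z)^{r-1}\Phi'(z)=z^{r-1}e^{-z}. \tag{4.4}$$

Since $\Phi$ is analytic at zero, Landau's theorem shows that $Z$ has an exponential moment. Also $c_rEZ=\Phi'(0)=1$.

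The kernels that we need are those with

$$a>0,\qquad a\cdot\operatorname{Leb}\{u:k(u)/a\in B\}=c_rP(Z\in B)\quad\text{for all Borel }B\subset\mathbb R\setminus\{0\}. \tag{4.5}$$

An even, compactly supported function with this property satisfies Assumption C. Its value at the origin is a lower bound for almost all of its nonzero values.

**LEMMA 4.1.** *If $J=J_r$ and (4.5) holds, then $\Psi(t)=J_r(t)+O(n^{-1})$ uniformly over constant functions $t\in\mathcal K$.*

PROOF. Put $\lambda=Nt/a$ and write $Y=t(1+S)/\lambda$. By (2.3), (4.4) and (4.5), $S\ge0$ and

$$Ee^{-zS}=\{1-\lambda\Phi(z)/n\}^{n-1}.$$

For $r>-1$ and $x>0$,

$$\Gamma(1+r)J_r(x)=\int_0^\infty(e^{-z}-e^{-zx})z^{r-1}\,dz=\int_0^\infty(1_{\{z<c_r\}}-e^{-zx})z^{r-1}\,dz. \tag{4.6}$$

The first equality is checked by differentiating in $x$. The second holds because $\int_0^\infty(1_{\{z<c\}}-e^{-z})z^{r-1}\,dz=\{c^r-\Gamma(1+r)\}/r$, read as a limit when $r=0$.

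Apply the first equality with $x=1+S$, take expectations, and substitute $v=\Phi(z)$. By (4.4),

$$\Gamma(1+r)\,EJ_r(1+S)=\int_0^{c_r}\{1-(1-\lambda v/n)^{n-1}\}v^{r-1}\,dv.$$

Compare this with the second form of (4.6) at $x=\lambda$. For $0\le y\le n/2$ we have $|e^{-y}-(1-y/n)^{n-1}|\le2n^{-1}(y+y^2)e^{-y}$, and $\lambda c_r\le n/2$ for small $h$. Therefore

$$EJ_r(1+S)-J_r(\lambda)=O(\lambda^{-r}n^{-1}+e^{-c_r\lambda}).$$

Since $J_r(Y)-J_r(t)=(\lambda/t)^r\{J_r(1+S)-J_r(\lambda)\}$, Assumption D gives $EJ_r(Y)=J_r(t)+O(n^{-1})$.

Finally, $Y\ge a/N$ implies $|J_r(Y)|\le C(N+Y)$. By (2.5) and the Cauchy–Schwarz inequality, replacing $J_r$ by $\bar J$ changes the expectation by $O(Ne^{-cN})$. □

PROOF THAT (iii) IMPLIES (ii). It is enough to treat $s$ slightly larger than $p/4$. We verify the hypotheses of Lemma 2.3. With $p/2<\sigma<2s$ and the bandwidth (3.4), that lemma gives a bias $o(n^{-1/2})$, and Lemma 2.1 then gives efficiency.

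In case (a), take $\ell+1>p/2$ and $k(u)=\prod_i\kappa(u_i)$, with the value at the origin changed to zero. Since $J$ is affine and $EY=(1-n^{-1})\int k_hg$, (2.9) follows from (2.5). Condition (i) of Lemma 2.3 holds. This is the leave-one-out estimator of Giné and Nickl (2008).

In cases (b) and (c), let $Q_Z$ be the quantile function of $Z$, with the value 1 at the endpoints.

For $p\le3$, take $\ell=1$, $s\le1$, and any compactly supported kernel that satisfies (4.5) and is even in each coordinate. An example is $k(u)=aQ_Z(|u|^p)$ on the unit ball, where $a$ is $c_r$ divided by the volume of the ball. On the support of $k_h$, every nonconstant monomial of $q_x$ is odd in some coordinate. Hence (2.3) is the same law for $q_x$ as for the constant $t=\int k_hq_x$, and Lemma 4.1 gives (2.9). Condition (i) of Lemma 2.3 holds by symmetry.

For the entropy with $4\le p\le7$, take $\ell=3$, $s\le2$, $a=2^{-p}c_0$ and $k(u)=aQ_Z(\upsilon(u_1))$ on $[-1,1]^p$. This kernel satisfies (4.5). By (3.1), the law (2.3) is again the same for $q_x$ as for the constant $\int k_hq_x$. So (2.9) holds, and condition (ii) of Lemma 2.3 applies. □

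For $r=1/2$, the two gamma variables are proportional to the squared coordinates of a standard bivariate normal vector. Thus $Z=\sec^2\Theta$ with $\Theta$ uniform on $[0,\pi/4]$. In one dimension, $\int\sqrt f$ is therefore estimated efficiently for all $s>1/4$ by $n^{-1}\sum_i\hat f(X_i)^{-1/2}$ with the kernel

$$k(u)=\tfrac12\sec^2u,\qquad|u|\le\pi/4.$$

## 5. Necessary conditions for real kernels

We first expand the bias at a uniform density of height $t$. The mean of $Y-t$ is $a/N+O(n^{-1})$. For $i\ge2$ its $i$-th cumulant is

$$(n-1)N^{-i}\{h^ptK_i+O(h^{2p})\}=tK_iN^{1-i}+O(n^{-1}).$$

Expand $\bar J$ at $t$ to degree $2m+1$, and bound the remainder by (2.5). This gives

$$\Psi(t)=J(t)+\sum_{j=1}^mb_j(t)N^{-j}+O(N^{-m-1}+n^{-1}). \tag{5.1}$$

The coefficients are defined by the formal series

$$J(t)+\sum_{j\ge1}b_j(t)N^{-j}=\exp\Big\{\frac aN\,\partial+t\sum_{i\ge2}\frac{K_i}{i!\,N^{i-1}}\,\partial^i\Big\}J(t), \tag{5.2}$$

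in which $\partial$ differentiates $J$ only. In particular $b_1=aJ'+\frac12K_2tJ''$.

For $J=\log$ one finds

$$t\,b_1=a-\tfrac12K_2,\qquad t^2b_2=-\tfrac12a^2+aK_2-\tfrac34K_2^2+\tfrac13K_3.$$

The terms $aK_2$ and $K_2^2$ are absent from formula (4.2) of Joe (1989), which is based on an expansion to third order. When they are included, the first two conditions become $K_2=2a$ and $K_3=9a^2/2$. These are compatible with the Cauchy–Schwarz inequality $K_3\ge K_2^2$, so the obstruction found in that paper does not arise.

**LEMMA 5.1.** *Suppose that $tJ(t)$ is not affine and that $\hat I$ is root-$n$ consistent at smoothness $s>p/4$. If $m\{1-p/(4s)\}<1/2$, then $b_1,\dots,b_m$ vanish identically on $(0,\infty)$.*

PROOF. Put $\phi(t)=tJ(t)$ and choose $t$ with $\phi''(t)\ne0$. On the torus of volume $1/t$, compare the uniform density with

$$f(x)=t+\delta\cos(\xi\cdot x),\qquad\delta=|\xi|^{-s}.$$

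Here $\xi$ is a frequency of the torus with $B\le h|\xi|\le2B$, for a constant $B$ chosen below. For large $n$, both densities lie in a class $\mathcal F(s,L)$ that does not depend on $B$. Their values of $I$ differ by $\phi''(t)\delta^2/(4t)+O(\delta^3)$.

Expand (2.4) to second order in $\delta$. The linear terms vanish on integration over $x$. By Lemma 2.2, the two values of $E\bar I$ differ by at most

$$C\delta^2\{|\hat k(h\xi)|+N^{-1/2}+\delta\},$$

where $\hat k$ is the Fourier transform of $k$. By the Riemann–Lebesgue lemma, $B$ can be fixed so that the two biases differ by at least $c\delta^2$ for large $n$.

Lemma 2.1 now gives $h^{2s}=O(n^{-1/2})$. Hence $N=O(n^{1-p/(4s)})$, and so $n^{-1/2}=o(N^{-m})$.

For any $t>0$, apply Lemma 2.1 and (5.1) to the uniform density of height $t$. We get $\sum_{j\le m}b_j(t)N^{-j}=o(N^{-m})$. Since $N\to\infty$, each coefficient is zero. □

**LEMMA 5.2.** *Suppose that $tJ(t)$ is not affine, and that for each $m$ some real kernel makes $b_1,\dots,b_m$ vanish identically. Then $J=J_r$ with $r\in[-1,0]\cup\{1/2,1/3,\dots\}$. If $r\ne-1$, a kernel that makes all the $b_j$ vanish satisfies (4.5).*

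PROOF. The equation $b_1=0$ gives $J=J_r$ with $r+1=2a/K_2$. Since $tJ(t)$ is not affine, $r\ne1$. There is nothing more to prove if $r=-1$. Assume therefore that $r\ne-1$. Then $a$ is nonzero and has the sign of $r+1$.

*The integrals $K_j$ are determined.* Put $\tilde\mu_i=a^{1-i}K_i$. We have

$$J_r^{(i)}(t)=(-1)^{i-1}(r+1)\cdots(r+i-1)\,t^{-r-i}.$$

By (5.2), therefore,

$$b_j(t)=a^jt^{-r-j}P_j(r,\tilde\mu_2,\dots,\tilde\mu_{j+1})$$

for a universal polynomial $P_j$. The variable $\tilde\mu_{j+1}$ occurs in $P_j$ only in the term

$$(-1)^j(r+1)\cdots(r+j)\,\tilde\mu_{j+1}/(j+1)!.$$

If $r=-d$ for an integer $d\ge2$, then $J$ is a polynomial of degree $d$. In that case $b_d=a^dJ^{(d)}/d!\ne0$, contrary to the hypothesis.

For all other $r$, the equations $P_1=\dots=P_m=0$ determine $\tilde\mu_2,\dots,\tilde\mu_{m+1}$ uniquely. To identify the solution, first take $-1<r<0$ and a kernel satisfying (4.5). By (4.3) and (4.4), this kernel has $\tilde\mu_i=\mu_i(r)$. Lemma 4.1 and (5.1), with $N=n^{1/(m+1)}$ and $m$ arbitrary, show that all its $b_j$ vanish. So the rational function $P_j(r,\mu_2(r),\dots,\mu_{j+1}(r))$ vanishes on an interval, and hence identically. Thus, for every $r$ that is not a negative integer,

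$$b_1=\dots=b_m=0\quad\Longrightarrow\quad K_i=a^{i-1}\mu_i(r)\quad(2\le i\le m+1). \tag{5.3}$$

*The moment problem.* Let $\varepsilon$ be the sign of $r+1$. For each $m$, (5.3) provides a real kernel with

$$\varepsilon\mu_{j+2}(r)=|a|^{-1}\int(k/a)^jk^2,\qquad0\le j<m.$$

All Hankel matrices of the sequence $\varepsilon\mu_{j+2}(r)$ are therefore nonnegative definite. By Hamburger's theorem it is the moment sequence of a finite positive measure $\rho$ on $\mathbb R$. Since $\Phi$ is analytic at zero, $\rho$ has an exponential moment, and

$$\Phi''(z)=-\varepsilon\int e^{-zy}\rho(dy) \tag{5.4}$$

near zero. This formula continues $\Phi$, and with it equation (4.2), to the open vertical strip in which the integral converges.

If $M$ has a zero $z_0$ in this strip, then $z_0M'(z_0)=re^{-z_0}$ by (4.1). So $\Phi'/\Phi=e^{-z}/(zM)$ has a simple pole at $z_0$ with residue $1/r$. Because $\Phi$ is analytic there, we conclude that

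$$\text{if }M\text{ has a zero in the strip, then }1/r\text{ is a positive integer.} \tag{5.5}$$

*The case $r>0$.* Here $M(z)=r\int_0^1u^{r-1}e^{-zu}\,du$ is positive on the real axis. Hence $\Phi=zM^{1/r}$ is analytic along the whole real axis. By Landau's theorem, the strip is the whole plane.

The function $M$ has exponential type. If it had no zeros, Hadamard's theorem would give $M(z)=e^{bz}$, which is impossible for the Laplace transform of a nondegenerate distribution. So (5.5) applies, and $1/r$ is a positive integer.

*The case $r<-1$.* Now $\varepsilon=-1$ and $r$ is not an integer. By (5.5), $M$ has no zeros on the imaginary axis. By (4.2), it follows that $\Phi(i\tau)\ne0$ for $\tau>0$. Integrating (5.4) twice gives

$$\Phi(i\tau)=i\tau+\int(e^{-i\tau y}-1+i\tau y)\,y^{-2}\rho(dy), \tag{5.6}$$

where the integrand is $-\tau^2/2$ at $y=0$. Thus $\operatorname{Re}\Phi(i\tau)\le0$. So $\Phi(i\tau)$ has a continuous argument in $[\pi/2,3\pi/2]$, which tends to $\pi/2$ as $\tau\downarrow0$.

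With this argument, continuation from small $\tau$ and (4.1) give

$$\Phi(i\tau)^r=(i\tau)^rM(i\tau)=\Gamma(1+r)-r\Gamma(r,i\tau).$$

Since $\Gamma(r,i\tau)=O(\tau^{r-1})$, the right side tends to the nonzero real number $\Gamma(1+r)$ as $\tau\to\infty$. Hence $\Phi(i\tau)$ has a finite nonzero limit $b$, and $b^r=\Gamma(1+r)$.

We next show that $b$ is negative. Average the real part of (5.6) over $0\le\tau\le\tau_0$, and let $\tau_0\to\infty$. Because $\Phi(i\tau)$ is bounded, Fatou's lemma shows that $\rho(\{0\})=0$ and that $\nu(dy)=y^{-2}\rho(dy)$ is finite. Boundedness then forces the part of (5.6) that is linear in $\tau$ to vanish, so

$$\Phi(i\tau)=\int(e^{-i\tau y}-1)\,\nu(dy).$$

Averaging once more gives $b=-\nu(\mathbb R)<0$. The argument of $b$ is therefore $\pi$, and $|b|^re^{i\pi r}=\Gamma(1+r)$ is real. This contradicts the fact that $r$ is not an integer, and proves the first assertion.

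*Uniqueness.* Suppose that one kernel makes all the $b_j$ vanish. Then $a>0$, and (5.3), (4.4) and Assumption C give

$$a\int(1-e^{-zk/a})=\Phi(z)=c_rE(1-e^{-zZ})$$

near zero. Differentiating twice, and using the uniqueness of Laplace transforms, we obtain (4.5). □

COMPLETION OF THE PROOF OF THEOREM 4.1. Suppose that for every $s>p/4$ some real kernel and bandwidth give root-$n$ consistency. Letting $s\downarrow p/4$ in Lemma 5.1 verifies the hypothesis of Lemma 5.2. This proves the last assertion of the theorem.

Under (i) the kernel is the same for all $s$, so all its $b_j$ vanish. Either $r=-1$, which is case (a), or (4.5) holds. It remains to bound the dimension when (4.5) holds. In that case $k\ge0$ almost everywhere, so $m_2=\int u_1^2k(u)\,du>0$. Fix one $s$ and a bandwidth that gives root-$n$ consistency.

Let $f$ be a smooth, positive, nonconstant density that depends only on $x_1$. Since $k$ is even, $\Psi(g_x)$ depends only on the even part of $g_x$. On the support of $k_h$ this even part is

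$$f(x)+\tfrac12y_1^2f''(x)+\tfrac1{24}y_1^4f''''(x)+O(h^6).$$

Expand $\Psi$ about the constant $f(x)$. Lemmas 2.2 and 4.1 give

$$E\bar I-I=\tfrac12m_2h^2\int f^{-r}f''+o(h^2)+O(n^{-1}).$$

If $r\ne0$, then $\int f^{-r}f''=r\int f^{-r-1}(f')^2\ne0$. Lemma 2.1 forces $nh^4=O(1)$. Since $nh^p\to\infty$, this gives $p\le3$.

If $r=0$, carry the expansion one step further. Using $\int f''''=0$, we find

$$E\bar I-I=A_n(f)-\tfrac18m_2^2h^4\int\frac{(f'')^2}f+o(h^4)+O(n^{-1}),$$

where

$$A_n(f)=\tfrac12\int f(x)f''(x)\,D\Psi(f(x))[y_1^2]\,dx.$$

Now replace $f(x)$ by $f(2x)$, which is a density on the same torus. This multiplies $A_n$ by exactly 4, and it multiplies $\int(f'')^2/f$ by 16. The bias at the second density, minus four times the bias at the first, is therefore

$$-\tfrac32m_2^2h^4\int\frac{(f'')^2}f+o(h^4)+O(n^{-1}).$$

Lemma 2.1 forces $nh^8=O(1)$, and hence $p\le7$. Thus (i) implies (iii). □

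## 6. Discussion

For positive periodic densities, the work of higher order bias corrections can be done by the kernel throughout the range $s>p/4$. With complex values this is possible for all smooth functionals of the form (2.1) at once. With real values it is possible only for the functionals of $f$ in Table 1. The restriction on the functional comes from a moment problem, and the restriction on the dimension comes from the nonnegativity that the solution of this problem imposes on the kernel.

The results are asymptotic, and no simulations are reported. For the kernel (3.2), $\int|k|^2$ grows at least exponentially with $p$, so large samples may be needed in practice. When $\psi$ is constant, as it is for the relative entropies under independence, Theorem 3.1 gives only an error $o_P(n^{-1/2})$ and not a limit distribution. The impossibility statements do not cover kernels that change with $n$ or bandwidths chosen from the data.

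Periodicity is used to exclude boundary bias. The lower bound on $f$ cannot simply be dropped, since the minimax rate for the entropy changes when the density may vanish (Han et al. (2020)). Boundary kernels, and locally varying bandwidths for densities with tails, are natural subjects for further work.
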